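# A Complexity Dichotomy for Cooperative Inverse Reinforcement Learning with Suboptimal Humans

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that assists a person must plan for her mistakes. In Cooperative Inverse Reinforcement Learning (CIRL), the generalized Bellman update of Malik et al. (2018) allows this by letting the human follow any rule that maps her Q-values to action probabilities. We classify the complexity of the resulting planning problem. For smooth rules satisfying standard assumptions, it depends on one property: whether making one of her options worse can make her better off. If it cannot, there is a fully polynomial approximation scheme for every fixed number of reward parameters. If it can, approximation within a constant is PSPACE-complete with only two reward parameters. In that case, with two human actions and eight parameters, the long-horizon value of deterministic plans cannot be approximated by any algorithm, despite discounting. Boltzmann rationality crosses this boundary at an explicit threshold. For a Boltzmann human with two possible goals, it is PSPACE-hard even to tell a 99% chance of success from a 51% chance. We also give an interval Bellman update that, on either side of the boundary, competes with every plan that tolerates small errors in its values.

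## 1. Introduction

CIRL (Hadfield-Menell et al., 2016) models value alignment as a game in which a human **H** and a robot **R** share a reward that only **H** knows. Malik et al. (2018) observed that **R**'s conditional plan determines **H**'s Q-values, so her response can be computed inside the Bellman update. Their update accepts any response that is a function of those values. A single backup costs the same for a Boltzmann-rational human as for a perfectly rational one.

This suggests that realistic human models come at no computational price. We show that the price can be as high as undecidability, and we identify the models that incur it.

The cause is visible in a kitchen. On each of $T$ turns, **H** picks one of $k$ ingredients, and the team earns 1 if she picks correctly. **R** knows the recipe. Its only power is to close the kitchen permanently, which with a rational human it has no reason to do. A Boltzmann human, however, errs less when errors cost more. A robot that commits to closing the kitchen after a mistake can raise her success rate from roughly $1/k$ to nearly 1. Bad continuation plans are therefore useful, and **R** must reason about values it could deliver other than the best ones.

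We make three contributions.

**1. A Dichotomy:** We classify all smooth choice rules satisfying the assumptions of Section 2.2. Monotone rules admit a fully polynomial approximation scheme for any fixed number of reward parameters. Every other rule makes approximation PSPACE-complete with two.

**2. Strong Inapproximability:** For Boltzmann humans, the hardness gap in tasks with a terminal 0/1 reward is nearly $1/2$ with two reward parameters. For deterministic plans it is nearly 1 even with a known reward. For every non-monotone two-action rule in our class, long-horizon discounted planning is undecidable, even approximately.

**3. An Interval Bellman Update:** We give an update that is sound for every Lipschitz rule. For a fixed number of reward parameters, it matches the best perturbation-robust value in polynomial time.

## 2. Background

### 2.1 CIRL and the Generalized Bellman Update

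A CIRL game has observable states $X$, an initial state, robot actions $a$, human actions $b\in\{1,\dots,k\}$, transitions $P(y\mid x,a,b)$ and a discount $\gamma\in(0,1]$. The reward parameter, or *type*, $\theta\in\Theta$ is drawn from a prior $\mu$ and shown only to **H**. Rewards $r_\theta(x,a,b)$ have magnitude at most $r_{\max}$. We write $n=|\Theta|$. Unless stated otherwise, numbers are rational and the horizon $T$ is given in unary.

A plan $\sigma$ of depth $t$ at $x$ consists of an action $a$ and a plan $\sigma_{b,y}$ of depth $t-1$ for each human action $b$ and next state $y$. Its $\alpha$-vector lies in $\mathbb R^\Theta$ and is zero at depth zero. A *choice rule* $\pi$ maps Q-values in $\mathbb R^k$ to action probabilities. Put
$$F(q)=\sum_b\pi_b(q)\,q_b .$$
The generalized update of Malik et al. (2018, Eq. 4), written with rewards on actions, is
$$Q_b(\theta)=r_\theta(x,a,b)+\gamma\sum_yP(y\mid x,a,b)\,\alpha_{\sigma_{b,y}}(\theta),\qquad \alpha_\sigma(\theta)=F(Q(\theta)).\tag{1}$$
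The value of a plan is $V(\sigma)=\mu\cdot\alpha_\sigma$. The optimal value at horizon $T$ is $V_T$.

These plans are *deterministic*. A *randomized* plan may also, before any step, draw its continuation from a finite lottery in view of **H**. The $\alpha$-vector of a lottery is the corresponding average. Results apply to both classes unless we specify one.

### 2.2 Choice Rules

The rule, and hence $k$, is fixed. We call it *admissible* if:

1. $\pi(q+c\mathbf 1)=\pi(q)$ for every constant $c$.
2. $F$ is Lipschitz and can be evaluated at rational points in time polynomial in the input length and the number of bits of precision.

We call it *regular* if, in addition:

3. $\pi$ is twice continuously differentiable, and raising one action's Q-value never raises another action's probability.

The Boltzmann rule $\pi_b\propto e^{\beta q_b}$ and the probit rule are regular. The rational and $\epsilon$-greedy rules are admissible.

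For $\Delta\in(0,\infty]$, let $D_\Delta=\{q:\max_bq_b-\min_bq_b\le\Delta\}$. A game has *stakes at most $\Delta$* if $Q(\theta)\in D_\Delta$ for every type at every reachable node of every plan. Taking $\Delta=\infty$ imposes no restriction.

## 3. Monotone Human Models

A rule is *monotone on $D_\Delta$* if $F(q)\le F(q')$ whenever $q\le q'$ coordinatewise and both lie in $D_\Delta$. Rational and $\epsilon$-greedy humans are monotone everywhere. Most other familiar models are not.

**Proposition 1.** *(a) The Boltzmann rule is monotone on $D_\Delta$ if and only if $\beta\Delta\le\beta_k$, where $\beta_k$ solves*
$$(k-1)(\beta_k-1)e^{\beta_k}=1.$$
*Here $\beta_2\approx1.278$, and $\beta_k$ decreases to 1.*

*(b) If $\pi_1(-d,0,\dots,0)$ is positive for some $d>0$ and is $o(1/d)$ as $d\to\infty$, then the rule is not monotone on $D_\infty$.*

Part (b) covers every additive random-utility model whose noise has finite mean and can cause such an error. Monotonicity also determines whether value iteration may prune.

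**Proposition 2.** *For a regular rule, discarding pointwise dominated $\alpha$-vectors preserves the optimal value in all games of stakes at most $\Delta$ if and only if the rule is monotone on $D_\Delta$. In the kitchen example with a Boltzmann human, pruned value iteration obtains $Te^\beta/(e^\beta+k-1)$, whereas $V_T=T-O(1)$.*

The proofs of all results appear in Appendix A.

## 4. The Complexity of the Generalized Update

### 4.1 A Dichotomy

One might hope to repair the pruning step. Our main theorem shows that no efficient repair exists unless P = PSPACE.

**Theorem 1.** *Fix a regular rule and $\Delta\in(0,\infty]$, and consider games of stakes at most $\Delta$.*

*(a) If the rule is monotone on $D_\Delta$, then for each fixed $n$ an $\varepsilon$-optimal plan can be computed in time polynomial in the size of the game, $T$, $r_{\max}$ and $1/\varepsilon$.*

*(b) Otherwise, there is a constant $\varepsilon_0>0$ such that distinguishing $V_T\ge\varepsilon_0$ from $V_T\le0$ is PSPACE-complete. Hardness holds with two types, two robot actions, constant $r_{\max}$, and any fixed rational $\gamma\le1$ sufficiently close to 1.*

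Part (a) also holds for every admissible rule that is monotone everywhere. In case (b), even finding the first action of a near-optimal plan is PSPACE-hard.

Boltzmann CIRL thus has a sharp computational threshold. It has a fully polynomial approximation scheme for fixed $n$ when $\beta\Delta\le\beta_k$, and is PSPACE-hard to approximate when $\beta\Delta>\beta_k$.

The reduction starts from the fact that the partial derivatives of $F$ sum to one. If one is negative, the positive ones sum to more than one, so **H** amplifies small differences in continuation value. We use her to build a bistable switch. It enlarges an exponentially small difference between two types to a constant, and **R** cannot use it to reverse their order, even by randomizing.

### 4.2 Tasks with a Terminal Reward

The constant $\varepsilon_0$ may be small near the threshold. Far above it, the gap is large. Call a game a *success game* if it is undiscounted and its only reward is a terminal 0 or 1, as when the team either does or does not prepare the desired meal.

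**Theorem 2.** *For every $\varepsilon>0$ and every sufficiently large rational $\beta$, the following hold for success games with a two-action Boltzmann human.*

*(a) With two types, it is PSPACE-hard to distinguish $V_T\ge1-\varepsilon$ from $V_T\le\frac12+\varepsilon$.*

*(b) With one type and deterministic plans, it is NP-hard to distinguish $V_T\ge1-\varepsilon$ from $V_T\le\varepsilon$.*

In part (b), the robot has nothing to learn. With a rational human, the game would be an ordinary MDP.

### 4.3 Long Horizons

The value of a discounted POMDP can always be approximated by truncating the horizon. For Eq. 1, no method works.

**Theorem 3.** *Fix a regular two-action rule that is not monotone on $D_\Delta$, and a rational $\gamma<1$ sufficiently close to 1. There are $\varepsilon_0>0$ and a fixed finite set $\mathcal C$ of computable reals with the following property. For games with eight types, deterministic plans, stakes at most $\Delta$ and rewards in $\mathcal C$, no algorithm distinguishes these cases:*

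- *$V_T\ge\varepsilon_0$ for all sufficiently large $T$;*
- *$V_T\le0$ for all $T$.*

## 5. An Interval Bellman Update

The hard instances depend on very precise continuation values. We now show that this dependence is the only obstacle when $n$ is fixed.

Suppose each application of Eq. 1 may be perturbed by up to $\eta$. The possible values of a plan then form a box $B^\eta_\sigma\subset\mathbb R^\Theta$. It is $\{0\}$ at depth zero, and otherwise has sides
$$B^\eta_\sigma(\theta)=F\Big(\prod_bI_b(\theta)\Big)+[-\eta,\eta],\qquad I_b(\theta)=r_\theta(x,a,b)+\gamma\sum_yP(y\mid x,a,b)\,B^\eta_{\sigma_{b,y}}(\theta).$$
Lotteries average boxes. The *robust value* is $V^\eta(\sigma)=\sum_\theta\mu(\theta)\min B^\eta_\sigma(\theta)$.

Let $L\ge1$ be an integer Lipschitz constant of $F$ in the maximum norm, and put $h=\eta/(16L|X|)$. To *round* a box is to move its endpoints outward to multiples of $h$.

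**Algorithm 1: Interval Value Iteration.** Keep a table $\Gamma_t(x)$ of boxes, each stored with one plan that produced it. Start with the box $\{0\}$. For each $t=1,\dots,T$ and each state $x$:

1. For each $a,b$, list the boxes $r(x,a,b)+\gamma\sum_yP(y\mid x,a,b)B_y$ with $B_y\in\Gamma_{t-1}(y)$. Add one successor at a time, rounding and removing duplicates after each.
2. For each $a$ and each choice of one listed box per $b$, enclose the range of $F$ for each type to accuracy $\eta/16$. Pad by $\eta/2$, round, and store the result.
3. If randomization is allowed, also store the rounded mixtures of $2n+1$ boxes from step 2. Use a grid of weights fine enough to approximate every such mixture within $h$.

Return the plan at the initial state whose lower corner has the greatest expectation under $\mu$. Plans are represented by pointers into earlier tables.

**Theorem 4.** *For every admissible rule and $\eta\in(0,1]$, Algorithm 1 returns a plan $\sigma$ with*
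$$V(\sigma)\ge V^{\eta/2}(\sigma)\ge\sup_{\sigma'}V^\eta(\sigma').$$
*For fixed $n$, its running time is polynomial in the size of the game, $T$, $r_{\max}$ and $1/\eta$.*

## 6. Related Work

**Assistance Games.** Fern et al. (2014) proved PSPACE-completeness for assistance with a hidden goal. Ananthakrishnan et al. (2026) obtain a tight $1-1/e$ approximation factor for online assistance games. Those hardness results use a growing number of goals. Lazarski and Fisac (2026) identify a class of games solved by one round of best responses. We fix the number of goals and classify the human model.

**Boltzmann Humans.** The Boltzmann operator is known not to be a non-expansion (Littman, 1996), and its Bellman equation can have several fixed points (Asadi and Littman, 2017). In a related commitment model, Kleine Büning et al. (2022) show that a suboptimal partner can rule out a policy that is best from every state. Emmons et al. (2025) show that a Boltzmann human can give an assistant an incentive to withhold information. The phenomenon in Section 3 is close to these observations. Our contribution is the complexity classification built on it.

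**Planning Complexity.** Finite-horizon POMDPs are PSPACE-complete (Papadimitriou and Tsitsiklis, 1987). Infinite-horizon undecidability concerns exact thresholds or undiscounted approximation (Madani et al., 2003), whereas Theorem 3 concerns discounted approximation. MDPs with two possible environments are NP-hard when precision is given in binary (Raskin and Sankur, 2014; see Bordais and Raskin, 2026). Our gaps are constant.

**Techniques.** Algorithm 1 combines recursion on sets of continuation values (Abreu et al., 1990) with list trimming (Ibarra and Kim, 1975). We reduce from subset-sum games (Fearnley and Jurdziński, 2015). Storing counters in the nearly linear range of a smooth map follows an idea of Kilian and Siegelmann (1996).

## 7. Discussion

### 7.1 Choosing a Human Model

Proposition 2 and Theorem 1 have the same boundary. A regular model makes approximate planning with two types intractable exactly when it can reward the robot for a continuation that is worse under every reward parameter. A designer can test for both by checking the sign of $\nabla F$. Proposition 1 shows how restrictive this test is: a model that makes errors, but makes errors of size $d$ with probability $o(1/d)$, fails it at high stakes.

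### 7.2 Limitations

Our results concern Eq. 1, in which **R** commits to a plan and **H** anticipates it. They do not directly cover the belief-based equilibrium of Fisac et al. (2017). They also leave intact the optimality theorem of Malik et al. for rational humans.

Algorithm 1 is exponential in $n$ and $k$. We do not know whether Theorem 3 extends to randomized plans or to rational rewards.

## Appendix A. Proofs

### A.1 Monotonicity and Pruning

The set $D_\Delta$ is convex with nonempty interior. For regular rules, monotonicity on it is therefore equivalent to $\nabla F\ge0$ there. Also $F(q+c\mathbf 1)=F(q)+c$, so
$$\sum_b\partial_bF=1.\tag{2}$$

**Proof of Proposition 1.** For the Boltzmann rule, $\partial_bF=\pi_b(1+\beta(q_b-F))$. It suffices to check an action of least value, say action 1. With $z_b=\beta(q_b-q_1)\in[0,\beta\Delta]$, nonnegativity is equivalent to $\sum_{b\ge2}(z_b-1)e^{z_b}\le1$. Each term increases with $z_b$, which gives (a).

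For (b), $F(-d,0,\dots,0)=-d\,\pi_1(-d,0,\dots,0)$ is negative for some $d$ and tends to zero as $d\to\infty$. ∎

**Proof of Proposition 2.** Under monotonicity, replacing continuations by dominating ones produces a dominating plan. By induction, pruning is safe.

Otherwise, take an interior point $q$ with, say, $\partial_1F(q)<0$. In a one-type game, let action $b$ pay $q_b$. After action 1, let **R** optionally incur a small cost. The optimal plan incurs it, but pruning discards that continuation.

In the kitchen, pruning retains only the best continuation value, so each turn adds $e^\beta/(e^\beta+k-1)$. Now suppose a continuation has value $W$, and put $d=1+W$. Using it only after a correct action, and closing otherwise, gives value
$$d-\frac{(k-1)d}{e^{\beta d}+k-1}.$$
Forgive errors during a sufficiently large constant number of final turns, and use this threat on all earlier turns. Each earlier turn then adds at least $1/2$, so the displayed losses are summable. ∎

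### A.2 The Upper Bounds

**Proof of Theorem 4.** We maintain two invariants:

1. A box stored with $\sigma$ contains $B^{\eta/2}_\sigma$.
2. For every plan $\sigma'$, some stored box is contained in $B^\eta_{\sigma'}$.

The first holds because we pad by $\eta/2$ and approximate outward.

For the second, suppose $\sigma'$ begins with an action, and choose stored boxes for its continuations by induction. Steps 1 and 2 yield a box extending beyond $F(\prod_bI_b)$ by at most
$$L|X|h+\eta/16+\eta/2+h\le11\eta/16.$$
If $\sigma'$ begins with a lottery, average these boxes. A box has $2n$ endpoints, so by Carathéodory's theorem $2n+1$ boxes suffice. Step 3 adds at most $2h\le\eta/8$. This proves the invariant, and the two invariants give the guarantee.

Since $F(q)$ lies between $\min q$ and $\max q$, endpoints have magnitude at most $T(r_{\max}+\eta)$. Each list thus has $O(T(r_{\max}+\eta)/h)^{2n}$ entries. Ranges of $F$ are found by grid search in the fixed dimension $k$. ∎

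**Proof of Theorem 1(a).** Let $e_t$ bound the distance from $\alpha_\sigma$ to any point of $B^\eta_\sigma$, over reachable subplans of depth $t$. By Eq. 2, $\|\nabla F\|_1=1$ on $D_\Delta$.

Within distance $e\le1$ of $D_\Delta$, this norm is at most $1+Ce$ for a constant $C$. For finite $\Delta$, this holds because $D_{\Delta+2}$ is compact modulo translation by $\mathbf 1$. For $\Delta=\infty$, take $C=0$. In that case no smoothness is needed, since a monotone map commuting with translations is non-expansive.

Hence $e_t\le(1+Ce_{t-1})e_{t-1}+\eta$. For $\varepsilon\le1$, take $\eta=\varepsilon/(4(C+1)T^2)$. Induction gives $e_t\le2t\eta\le\varepsilon$, and Theorem 4 applies. ∎

**Membership in PSPACE.** For any admissible rule, $e_T\le\eta TL^T$, so an exponentially small $\eta$ suffices. A box then has polynomially many bits. Membership in $\Gamma_t(x)$ can be decided by enumerating its possible constituents and recursively testing their membership. The recursion has depth $T$ and uses polynomial space per level. This holds for arbitrary $n$. ∎

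### A.3 Layers

From now on, the rule is regular and not monotone on $D_\Delta$. After relabeling actions, fix a rational interior point $q$ with $\partial_1F(q)<0$. Define
$$S=\{b:\partial_bF(q)>0\},\qquad\Lambda=\sum_{b\in S}\partial_bF(q),\qquad g(t)=F(t,q_2,\dots,q_k),\qquad\bar q=\max_{b\ge2}q_b.$$
By Eq. 2, $\Lambda>1$. Fix a rational $\gamma\in(1/\Lambda,1]$. Constants below may depend on these choices.

We have
$$\partial_1F=\pi_1+\sum_{b\ge2}(q_b-q_1)\,\partial_1\pi_b,\qquad\text{where }\partial_1\pi_b\le0\text{ for }b\ge2.$$
Negativity at $q$ forces $q_1<\bar q$ and $\partial_1\pi_1(q)>0$. Since $\pi_1$ is nondecreasing in the first coordinate, it is positive when that coordinate reaches $\bar q$. The same formula then gives $g'(\bar q)>0$. Thus $g'$ takes every value in a neighborhood of zero on $[q_1,\bar q]$.

Choose $\rho_0>0$ so that the following hold:

- Every point within $\rho_0$ of the segment $\{(t,q_2,\dots,q_k):q_1\le t\le\bar q\}$ lies in $D_\Delta$.
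- On the closed $\rho_0$-neighborhood of $q$, the derivatives $\partial_bF$ for $b\in S$ are positive and their sum exceeds $1/\gamma$.

A *layer of weight $\lambda\le\gamma$* is a step at which some human actions are *live*. These lead onward with probability $\lambda/\gamma$. All remaining probability goes to an absorbing state with zero reward. The layer's *inputs* $u^b$ are the continuation $\alpha$-vectors after the live actions, and its *output* is its own $\alpha$-vector. Signals therefore travel backward in time. Applying a layer to a signal means prepending it to the game.

We use two kinds of layer, with formulas read separately for each type.

- An **amplifier** has live set $S$ and reward vector $q-F(q)\mathbf 1$. Its output is $F(q+\lambda\sum_{b\in S}u^b\mathbf e_b)-F(q)$.
- A **slope layer at $t\in[q_1,\bar q]$** has live set $\{1\}$ and reward vector $(t,q_2,\dots,q_k)-g(t)\mathbf 1$. Its output is $g(t+\lambda u^1)-g(t)$. The point $t$ may depend on the type.

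Adding a constant to all of a type's rewards shifts its output. Adding one to its live rewards shifts its input. The stakes are at most $\Delta$ whenever $|\lambda u^b|\le\rho_0$ in the formulas above. A *leaf* pays the same vector for every action and ends the game.

The robot can always make the inputs of a layer equal. When we describe a chain of layers by a scalar map, we mean this case.

### A.4 A Switch

**Lemma 1.** *There is a fixed chain of layers, with rational parameters and identical rewards for all types, whose scalar map $\varphi$ has the following properties.*

*(a) It is smooth and strictly increasing near an interval $I=[p_-,p_+]$. Its fixed points there are $p_-<p_0<p_+$, with $\varphi'(p_0)>1$ and $\varphi'(p_\pm)<1$.*

*(b) If every available input lies in $\{u\in I^2:u_1\le u_2\}$, then so does the output of every randomized plan.*

Here and below, smooth means twice continuously differentiable.

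*Proof.* Let $t_0$ be the first zero of $g'$ after $q_1$. Take a small $\rho<\min(\rho_0,t_0-q_1)$ and put $J=[-\rho,0]$. A slope layer at $t_0$ of weight $\gamma$ maps $J$ decreasingly onto some $[0,\rho']$. Since $g'(t_0)=0$, we may assume $0<\rho'<\rho$.

Apply amplifiers of weight $\gamma$ until the image first covers $[0,\rho]$. Reduce the last weight so that the image is exactly $[0,\rho]$, and subtract $\rho$. This gives a decreasing bijection $\psi:J\to J$ with $\psi'(0)=0$.

The map $\varphi=\psi\circ\psi$ fixes both endpoints and has derivative zero at both. Hence there are interior points $l<l'$ with $\varphi(l)<l$ and $\varphi(l')>l'$.

We make three successively smaller perturbations, preserving these strict inequalities:

1. Lower the last weight of $\psi$ and raise its output, so that it maps $J$ into its interior.
2. Make all parameters rational, moving the slope point to the left of $t_0$.
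3. Add a rational constant to $\varphi$ so that all zeros of $\varphi(u)-u$ are simple. This is possible because, by Sard's theorem, its critical values form a compact null set.

Now $\varphi(u)-u$ has signs $+,-,+,-$ at $-\rho,l,l',0$. Let $p_0$ be an upward crossing between $l$ and $l'$, and let $p_\pm$ be the adjacent zeros. This proves (a).

For (b), each layer is monotone in all its inputs in a common direction. If its inputs lie in an interval, its output therefore lies in the scalar image of that interval, even when the inputs differ. Amplifiers preserve the order of the two types, and each of the two slope layers reverses it. At every layer these conditions define a convex set, so lotteries preserve them. ∎

For fixed $\xi>0$, a point of $I$ at distance $d>0$ from $p_0$ comes within $\xi$ of the endpoint on its side after $O(1+|\log d|)$ applications of $\varphi$.

We also fix a **readout**. This is a slope layer of small rational weight $\lambda$ that gives each type one of the maps
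$$\chi_+(v)=g(\bar q+\lambda v)-g(\bar q+\lambda p_+),\qquad\chi_-(v)=g(q_1+\lambda v)-g(q_1+\lambda p_-).$$
Near $I$, the first is strictly increasing and the second strictly decreasing. Both are nonpositive on $I$. If $v\le v'$, then $v\le p_0$ or $v'\ge p_0$. So there is a rational $G_0>0$ such that, near $I$,
$$v\le v'\quad\Longrightarrow\quad\min\{\chi_+(v),\chi_-(v')\}\le-G_0.\tag{3}$$

### A.5 PSPACE-Hardness

In *quantified subset sum*, nonnegative binary integers $z_1,\dots,z_m$ are chosen in order. Each is picked from two given options by an existential or a universal player. The question is whether the existential player can force $Z=\sum_iz_i-\tau$ to be zero.

This is PSPACE-hard by the usual reduction from quantified 3SAT. A truth value contributes $10^j$ for each clause $j$ that it satisfies. Each clause receives two final existential choices from $\{0,10^j\}$, and $\tau=3\sum_j10^j$.

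**Lemma 2.** *For each fixed $\xi>0$, quantified subset sum reduces in polynomial time to acyclic games with two types, two robot actions and stakes at most $\Delta$, such that:*

1. *Every randomized plan has $\alpha(\theta)\le0$ for all $\theta$.*
2. *In a true instance, some deterministic plan has $\alpha(\theta)\ge-\xi$ for all $\theta$.*
3. *In a false instance, every randomized plan has $\sum_\theta\alpha(\theta)\le-G_0$.*

*The horizon exceeds the length of every play. Rewards are bounded independently of the instance and of $\xi$.*

*Proof.* **Linear gates.** The derivative of an amplifier at zero is $\lambda\Lambda$ times an average of its inputs. The averaging weights do not depend on the type.

For $|d_1|,|d_2|\le3$, take a slope layer and $j$ amplifiers, all of weight $\gamma$, with slope points satisfying
$$g'(t_\theta)=\frac{d_\theta}{\gamma(\gamma\Lambda)^j}.$$
Such points exist for a sufficiently large constant $j$. The derivative of this chain is $\operatorname{diag}(d_1,d_2)$ applied to an average of its inputs. We call it a *gate*.

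**The subset-sum game.** Let $N$ be one plus the sum of $\tau$ and all options, and put $\omega=2^{-m}N^{-2}$. Play passes through stages $1,\dots,m$.

Stage $i$ begins with an amplifier of weight $1/\Lambda$, at which $z_i$ is selected. The robot selects it if it is existential, and a fair coin does so otherwise. Play then passes through the gate $\operatorname{diag}(e^{z_i/N},e^{-z_i/N})$, after which the two branches merge. The final leaf pays $-\delta(e^{-\tau/N},e^{\tau/N})$, with $\delta$ chosen below.

Replace each layer by its derivative at zero. Averaging over live actions then has the same effect as a lottery. Every plan therefore has output
$$u=-\delta\,\mathbb E\big(e^{Z/N},e^{-Z/N}\big)$$
for some randomized existential strategy playing against fair coins.

In a true instance, a deterministic plan gives $u=(-\delta,-\delta)$. In a false instance, the coins follow a winning universal strategy with probability at least $2^{-m}$. Since $e^z+e^{-z}\ge2+z^2$, every plan then has $u_1+u_2\le-\delta(2+\omega)$.

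Apply the gate $\operatorname{diag}(1,-1)$ and add $(p_0,p_0)+\delta(1+\omega/4)(1,-1)$. The resulting vector $v$ satisfies
$$v=(p_0,p_0)+\tfrac{\delta\omega}4(1,-1)\ \text{ for the winning plan},\qquad v_1-v_2\le-\tfrac{\delta\omega}2\ \text{ in a false instance}.$$

**Errors.** Use rational parameters that realize the required weights, slopes and shifts to within $\delta^2$. They can be found in time polynomial in the input length and $\log(1/\delta)$, using finite differences and bisection.

On inputs of size at most $M\le\rho_0$, a layer differs from its intended linear map by $O(M^2+\delta^2)$. Each linear map has bounded norm, lotteries do not increase the error, and a play has $O(m)$ layers. By induction, there is a constant $C$ such that every signal is at most $C^m\delta$ and every error is at most $C^m\delta^2$, provided $C^m\delta$ is sufficiently small. These bounds hold uniformly over plans.

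Choose $\delta=2^{-\mathrm{poly}}$ so that the final error is at most $\delta\omega/8$, the stakes bound holds, and always $v\in I^2$. The winning plan now has $v_1\ge p_0+\delta\omega/8$ and $v_2\le p_0-\delta\omega/8$. In a false instance, every plan has $v_1\le v_2$.

**Amplification.** Apply polynomially many switches. The winning plan comes as close to $(p_+,p_-)$ as required by $\xi$. In a false instance, Lemma 1 preserves $v_1\le v_2$. In both cases all outputs stay in $I^2$, by the interval argument in that lemma.

Finally apply the readout $(\chi_+,\chi_-)$, rounding its output shifts slightly downward to rationals. Claims 1 and 2 follow from its definition, and claim 3 follows from Eq. 3. ∎

**Proof of Theorem 1(b).** Use the uniform prior and $\xi=G_0/4$, and add $G_0/2$ to every reward of the first step. Then $\varepsilon_0=G_0/4$ works. Membership in PSPACE was shown in A.2.

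For the claim about first actions, let the robot's second action at the initial state end the game with reward $\varepsilon_0/2$. The first action of any sufficiently near-optimal plan (the likelier one, for a lottery) decides the instance. ∎

### A.6 Proof of Theorem 2

First take $\beta=1$, $k=2$, $q_2=0$ and $\gamma<1$. Then $g(t)=t/(1+e^{-t})$. Its derivative is a positive function times $1+t+e^t$, so $g''(t_0)>0$.

**One type.** We claim that Lemma 2 also holds for one type and deterministic plans, starting from ordinary subset sum. Every layer has one live action, so a deterministic plan selects a single sequence $z_1,\dots,z_m$.

Start with the leaf $-\delta\tau$. At stage $i$, use an amplifier of weight $1/\Lambda$ whose output is shifted by the robot's choice $\delta z_i$. Round all parameters to within $\delta^3$. For a suitable $\delta=2^{-\mathrm{poly}}$, the error estimate above puts the output within $\delta/100$ of $\delta Z$.

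A slope layer at $t_0$ now maps $u$ to $cu^2+O(|u|^3+\delta^3)$ for a constant $c>0$. Apply a gate with derivative $-1$ and add $p_0+c\delta^2/2$. For small enough $\delta$, the result lies in $I$. It exceeds $p_0+c\delta^2/4$ if $Z=0$, and is below $p_0$ otherwise. Switches and the readout $\chi_+$ prove the claim. We can now treat $n=1$ and $n=2$ together.

**Terminal payoffs.** Remove discounting as follows. A step with reward $r$ now ends the game with probability $1-\gamma$, paying $r/(1-\gamma)$. Otherwise it follows its old transition and pays nothing. The absorbing state becomes a terminal payoff of zero. All Q-values are unchanged, and all payoffs lie in a fixed interval $[-C,C]$.

**Widening the gap.** Suppose all plans satisfy $\alpha(\theta)\le U$. Call $U-\alpha(\theta)$ the *deficit* of type $\theta$, and suppose the deficits sum to at least $G$ in a false instance. Initially $(U,G)=(0,G_0)$.

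Prepend a step at which **H** either continues or exits with payoff $E=U-G-2$. Its output is
$$f(u)=\max(u,E)-\ell(|u-E|),\qquad\ell(d)=\frac d{1+e^d}.$$
The function $\ell$ decreases on $[2,\infty)$. The map $f$ is at most $f(E)$ below $E$ and increases above $E$. The new upper bound is therefore $U'=f(U)=U-\ell(G+2)$. Put
$$\iota(G)=\ell(G/2+2)-\ell(G+2)\in(0,1).$$

A deficit $d\le G$ becomes $d+\ell(G+2-d)-\ell(G+2)$. This is at least $d$, and is at least $d+\iota(G)$ if $d\ge G/2$. A deficit above $G$ becomes at least $G+\iota(G)$. In a false instance some deficit is at least $G/2$, so we may take $G'=G+\iota(G)$.

The function $\iota$ is continuous and positive on $[G_0,\infty)$, and $\ell(G+2)/\iota(G)\to0$. For any $M$, finitely many such steps therefore give $G\ge M$ and $U=-o(M)$. All exit payoffs lie in $[-M-o(M),0]$.

The number of steps does not depend on the instance. Choose $\xi$ small enough, and replace the exit payoffs by sufficiently close rationals. Under the uniform prior, true instances then have value at least $-o(M)$, and false instances have value at most $-M/n+1$.

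**Rescaling.** Take $M=(1-\varepsilon/2)\beta$ and replace each terminal payoff $u$ by $1+(u-C)/\beta$. For large $\beta$, the new payoffs lie in $[0,1]$. A human with parameter $\beta$ behaves in the new game as one with parameter 1 did in the old game, so values undergo the same transformation.

The two cases now have values at least $1-\varepsilon$ and at most $1-1/n+\varepsilon$. Finally, replace each payoff vector by a lottery over $\{0,1\}^n$ with the same mean. ∎

### A.7 Proof of Theorem 3

**The machine.** Consider nondeterministic finite automata with two integer counters, initially zero. An instruction increments a counter, decrements it, or checks that it is zero. A run accepts if all checks pass and it reaches a final location with both counters zero.

Acceptance is undecidable. To see this, encode the counters $i,j$ of a Minsky machine (Minsky, 1967) as $2^i3^j$ in the first counter. Subtract a guessed remainder $s<p$, then repeatedly subtract $p$ while incrementing the second counter, and check the first for zero. Transfer back at a rate $p'$, check the second for zero, and add $s$. Suitable choices of $p,p',s$ implement multiplication, division and divisibility tests by 2 and 3. On halting, empty the first counter.

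**Zooming.** Since $k=2$, every layer has one live action. Shift the signals throughout the switch so that $p_0=0$ and each layer fixes zero, and shift the readout accordingly. Put $w=p_+-p_-$ and $J'=[p_--\kappa,p_++\kappa]$. Choose $\kappa\le w/20$ so small that $\varphi$ maps $J'$ into its interior and $\chi_\pm\le G_0/16$ on $J'$.

Choose $c>0$ with $\varphi'>1$ on $[-c,c]\subset J'$. For sufficiently small $\zeta<c/2$, there is a finite set $O$ of offsets of size $O(\zeta)$, containing zero, such that:

- every map $\varphi+o$ with $o\in O$ preserves $J'$;
- every point of $[-\zeta,\zeta]$ is returned to that interval by one of these maps.

A *zoom step* applies the same map $\varphi+o$, chosen by **R**, to both members of a pair $(u,u')$. Call the pair *ordered* if $u>u'$. Zoom steps neither create nor destroy this property.

An ordered pair in $[-\zeta,\zeta]$ can be zoomed arbitrarily close to $(p_+,p_-)$. Choose offsets that keep the orbit of its initial midpoint in $[-\zeta,\zeta]$. Each member's distance from that orbit grows geometrically until it reaches $c/2$, and then remains at least $c/2$. The members are then on opposite sides of zero. Use offset zero from that point on.

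**Contractions.** Different types can pass through the layers of the switch with different rewards. Keep its live sets and weights, use unshifted amplifiers, and place its two slope layers at points of small positive slope. We obtain maps $f_1,f_2$, all of whose layers fix zero, with
$$f_2'(0)=2f_1'(0)\in(0,1/4).$$
Let $f_3$ be a single amplifier of small rational weight $\nu$. For sufficiently small $u>0$, these three maps respect the stakes bound and satisfy
$$0<f_i(u)\le u/2,\qquad f_i(u)=f_i'(0)\,u\,(1+O(u)),\tag{4}$$
uniformly for small $\nu$.

**Counters.** Divide the eight types into four pairs, and give two pairs to each counter. We use the following modules.

- An *increment* applies $(f_2,f_1)$ to the counter's first pair and $(f_1,f_2)$ to its second. A *decrement* does the reverse. The other counter's types receive $f_1$.
- A *load* maps each of the counter's pairs to $(f_3(u+10w),f_3(u'+10.5w))$. The other counter's types receive $f_3$.
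- A *zero check* consists of any number of zoom steps on the counter's pairs, followed by a load. The two pairs may use different offsets. During each zoom step, the other counter's types receive $f_1$.

For $u,u'\in J'$, a load produces positive numbers of size $O(\nu)$. As $\nu\to0$, their ratio tends uniformly to $(u+10w)/(u'+10.5w)$. For small $\nu$, this ratio is therefore:

- always in $[0.8,1.2]$;
- at least $1.03$ if $u-u'\ge0.9w$;
- at most $0.97$ if $u\le u'$.

Until the counter's next check, its entries pass only through $f_1,f_2,f_3$. They at least halve each time, so the error factors in Eq. 4 have product $1+O(\nu)$, however long the wait. Fix $\nu$ so small that the entries lie in $(0,\zeta]$, the stakes bound holds, and each ratio is distorted by at most 1%.

If the net number of increments since the load is $z$, the two ratios have been multiplied by $2^z$ and $2^{-z}$, up to this distortion. This gives two facts about the pairs on entry to the next check.

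**(i)** If both are ordered, then $z=0$ and both were ordered just before the previous load.

**(ii)** If $z=0$ and both had $u-u'\ge0.9w$ just before the previous load, then both are ordered.

**The game.** We describe it in the order in which signals travel. A leaf supplies the loaded image of $(p_+,p_-)$ to all four pairs. The signal passes through the modules along a path from the machine's initial location to its final location. All four pairs then undergo any number of zoom steps, followed by the readout $(\chi_+,\chi_-)$.

Play runs in the opposite order. The robot traces the path backward, chooses the zoom steps, and may take the leaf at the initial location. Delete locations unreachable in the control graph, so that it always has a move. The game is finite, and its rewards come from a fixed finite set of computable reals.

If the machine accepts, the robot follows an accepting run. By (ii) and zooming, the eight outputs can be made to sum to at least $-G_0/4$. This plan is available at every sufficiently large horizon.

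Conversely, a deterministic plan specifies a single path, because each layer has one live action. The path either reaches the leaf or is cut off by the horizon. Within each increment, decrement, zoom step or load, all layers other than the output layer fix zero. A cut therefore has the same effect as starting one of these with the zero vector. All the range bounds above still hold, and the members of each pair remain equal until their first load.

Suppose all four pairs are ordered at the readout. Apply (i) to the final zoom phase and then to each preceding check of each counter. It follows that every net count is zero and that the pairs were ordered at every check. A cut is impossible, since it would leave the pairs equal at their first check or at the final zoom phase. The path thus reaches the leaf and is an accepting run.

If the machine does not accept, every plan at every positive horizon consequently has an unordered pair. By Eq. 3, its outputs sum to at most $-G_0+7G_0/16\le-G_0/2$. Use the uniform prior and add $G_0/16$ to the first step's rewards. The theorem follows with $\varepsilon_0=G_0/32$. ∎
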